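# A Short Proof of Logarithmic Regret for Offloading under Asymmetric Misclassification Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider hierarchical inference for binary classification, in which a device either labels a sample itself or pays a random cost to obtain the label from a server. Agarwal, Sutar, and Moharir (2026) give an $O(\log T)$ regret bound for their algorithm HI-LCB-2D when false positives and false negatives have different penalties. We give a short, self-contained proof of this bound, with the same coefficient of $\log T$ and for every exploration parameter $\alpha>1/2$. The proof consists of one union bound and one two-sided inequality, and the only result it quotes is Hoeffding's inequality. It also accounts for the dependence of the sample counts on the data, which the original argument leaves untreated.

## 1. Introduction

In hierarchical inference (HI), a device runs a small classifier and may *offload* difficult samples to a server. The device initially knows neither the reliability of its classifier nor the mean cost of an offload, and it learns about both only by offloading.

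For asymmetric misclassification costs, Agarwal et al. (2026) propose the algorithm HI-LCB-2D and state a logarithmic regret bound (their Theorem 5.1). Their proof first derives the three decision regions of the optimal policy. It then bounds opposite-class errors, errors in the ambiguous region, and unnecessary offloads separately. The last bound splits again according to which of two tests fails.

These estimates all rest on their Lemma D.1, which applies Hoeffding's inequality with the number of past offloads as the sample size. That number depends on the observations, so the inequality does not apply directly. A plain union bound over its possible values loses a factor of $t$ and gives summable error probabilities only for $\alpha>1$. The usual way to recover $\alpha>1/2$ is an additional peeling argument. Can the full theorem be proved with neither the regional analysis nor peeling? *We show that it can.*

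### 1.1. Contributions

We describe the optimal policy by the sign of a *margin* (Section 3), and HI-LCB-2D by the sign of its estimate of that margin (Section 4). Comparing the two gives the regret bound at full strength, with an explicit additive constant (Section 5; Theorem 5.1). The complete proof is in Appendix A.

**Remark 1.1 (Source of the Simplification).** We allow each estimate an error equal to the *larger* of its confidence radius and a fixed tolerance $\varepsilon$. The union bound over sample counts then becomes a geometric series. Once $\varepsilon$ is less than half of every nonzero margin in absolute value, the tolerance has no effect on the coefficient of $\log T$. The margin is scaled so that one inequality covers both classes and both tests. One side of this inequality excludes every kind of wrong acceptance, and the other limits exploration.

### 1.2. Related Work

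**Online learning for hierarchical inference.** The model, algorithm, and regret bound are those of Agarwal et al. (2026). We also use their observation that the cost estimate has at least as many samples as any per-level estimate. They build on Moothedath et al. (2026), who studied two-threshold policies for asymmetric costs, and on Chattopadhyay et al. (2025), who gave logarithmic bounds for symmetric costs.

**Confidence bounds for bandits.** Counting plays until a radius falls below half a gap is the argument of Auer et al. (2002). Bubeck and Cesa-Bianchi (2012, Section 2.4.1) discuss how peeling extends the range of the exploration parameter. Using a fixed slack to make a union bound over sample counts summable is also known. We adapt it from the proof of Theorem 8.1 of Lattimore and Szepesvári (2020), where the slack is added to the radius.

**Good-event analyses.** Separating a concentration step from a deterministic step is standard; see Slivkins (2019) and Krishnamurthy (2025). These treatments use radii wide enough to hold for all sample counts at once with high probability. The tolerance lets us use the same separation with the narrower radii of HI-LCB-2D.

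## 2. System Model and Problem Formulation

**Samples.** In round $t$ the device sees a score $\phi(t)$ from a finite set $\Phi$ of size $N$. The scores may be i.i.d. or any fixed sequence. Let $\mathcal F_t$ be generated by all earlier rounds and by $\phi(t)$. Given $\mathcal F_t$, the label $y_t\in\{0,1\}$ has mean $f(\phi(t))$, and the offloading cost $\Gamma_t$ has a fixed distribution on $[0,1]$ with mean $\gamma$. Both $f$ and $\gamma$ are unknown.

**Actions and costs.** The device either accepts a class $d\in\{0,1\}$, meaning that it outputs $d$, or offloads. An acceptance gives no feedback. It costs $\delta_1>0$ for a false positive, $\delta_{-1}>0$ for a false negative, and zero otherwise. An offload costs $\Gamma_t$ and reveals $y_t$ and $\Gamma_t$.

To treat the classes together, write
$$c_0=\delta_{-1},\qquad c_1=\delta_1,\qquad q_0(\phi)=f(\phi),\qquad q_1(\phi)=1-f(\phi).$$
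We omit the argument $\phi$ when it is clear. Given $\mathcal F_t$, accepting $d$ has expected cost $c_dq_d$, and offloading has expected cost $\gamma$.

**Regret.** The regret $R_T$ is the expected cost over $T$ rounds minus that of the best fixed two-threshold policy. Let $\rho_t$ be the conditional expected cost of the action taken, minus $\min\{c_0q_0,c_1q_1,\gamma\}$. No policy has conditional expected cost below this minimum, so
$$R_T\le \mathbb E\sum_{t=1}^T\rho_t,\qquad 0\le\rho_t\le M:=\max\{1,\delta_1,\delta_{-1}\}.\tag{1}$$

## 3. Optimal Offline Policy

Put $p_d=c_{1-d}/(c_0+c_1)$, and define the *margin* of class $d$ at level $\phi$ by
$$g_d(\phi)=\min\left\{p_d-q_d,\ \frac{\gamma-c_dq_d}{1+c_d}\right\}.\tag{2}$$
The second entry compares class $d$ with offloading. The first compares it with the other class, because $c_{1-d}q_{1-d}-c_dq_d=(c_0+c_1)(p_d-q_d)$. Hence
$$\text{accepting } d \text{ is optimal at }\phi\iff g_d(\phi)\ge0.\tag{3}$$

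## 4. The Algorithm: HI-LCB-2D

**Confidence intervals.** At the start of round $t$, let $O_\phi$ be the number of past offloads at level $\phi$, and let $\hat f(\phi)$ be the mean of their labels. Let $\hat\gamma$ be the mean of all $O_\gamma=\sum_\phi O_\phi$ observed costs. Set
$$\mathrm{UCB}_\phi,\ \mathrm{LCB}_\phi=\hat f(\phi)\pm\sqrt{\frac{\alpha\log t}{O_\phi}},\qquad \mathrm{LCB}_\gamma=\hat\gamma-\sqrt{\frac{\alpha\log t}{O_\gamma}}.$$
At the current level $\phi=\phi(t)$, the upper confidence bounds for $q_0$ and $q_1$ are $U_0=\mathrm{UCB}_\phi$ and $U_1=1-\mathrm{LCB}_\phi$.

**Decision rule.** If $O_\phi=0$, the radius is infinite and the algorithm offloads. Otherwise it

- accepts class 0 if $c_0U_0<\mathrm{LCB}_\gamma$ and $U_0<p_0$;
- accepts class 1 if $c_1U_1<\mathrm{LCB}_\gamma$ and $U_1\le p_1$;
- offloads if neither condition holds.

This is rule (11)–(13) of Agarwal et al. (2026). For $O_\phi\ge1$, define the estimated margin
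$$\hat g_d=\min\left\{p_d-U_d,\ \frac{\mathrm{LCB}_\gamma-c_dU_d}{1+c_d}\right\}.\tag{4}$$
The rule immediately gives
$$\text{accept } d\ \Longrightarrow\ \hat g_d\ge0,\qquad\qquad \text{offload}\ \Longrightarrow\ \hat g_0\le0\ \text{ and }\ \hat g_1\le0.\tag{5}$$

**Remark 4.1 (The Estimator).** Agarwal et al. define $f$ as the probability of label 1 and analyze $\hat f$ as its empirical estimate, as we do. Their pseudocode, however, prints the update with $\mathbf 1\{h_l(x_t)=y_t\}$, where $h_l$ is the local prediction. This must be read as $\mathbf 1\{y_t=1\}$, since the theorem fails otherwise. Take a single level with $h_l\equiv0$, $f=0$, unit penalties, and $\Gamma_t\equiv1/4$. The printed update gives $\hat f=1$, so class 0 is never accepted and $R_T\ge T/4$.

## 5. Regret Analysis

Define the gaps
$$\beta_\phi=\gamma-c_0q_0,\qquad \kappa_\phi=\gamma-c_1q_1,\qquad \Delta_\phi=\left|f(\phi)-\frac{\delta_1}{\delta_1+\delta_{-1}}\right|,$$
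and the sets $\Phi_0=\{\phi:\beta_\phi\ge0\}$ and $\Phi_1=\{\phi:\kappa_\phi\ge0\}$. On these sets, $\beta_\phi$ and $\kappa_\phi$ equal the prefactors $\Delta_\phi^{A0\text{-}O}$ and $\Delta_\phi^{O\text{-}A1}$ of the original statement. Note that $\Delta_\phi=|p_d-q_d|$ for either $d$.

Below, a summand with zero prefactor is read as $0$. A summand with positive prefactor and $\Delta_\phi=0$ is $+\infty$.

**Theorem 5.1.** *For every $\alpha>1/2$ there is a constant $C$, independent of $T$, such that HI-LCB-2D satisfies, for all $T\ge1$,*
$$R_T\le C+4\alpha\log T\left(\sum_{\phi\in\Phi_0}\beta_\phi\max\left\{\frac1{\Delta_\phi^{2}},\frac{(\delta_{-1}+1)^2}{\beta_\phi^{2}}\right\}+\sum_{\phi\in\Phi_1}\kappa_\phi\max\left\{\frac1{\Delta_\phi^{2}},\frac{(\delta_{1}+1)^2}{\kappa_\phi^{2}}\right\}\right).$$
*In particular, $R_T=O(\log T)$ whenever the sums are finite.*

*Proof sketch.* Outside a set of rounds of finite expected size,
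$$g_d-2\max\{\varepsilon,r\}\le\hat g_d\le g_d+\varepsilon,$$
where $r$ is the current confidence radius. For small $\varepsilon$, the right inequality makes every acceptance optimal. The left inequality permits a suboptimal offload only while $O_\phi\le4\alpha\log T/g_d^2$, where $d$ is the optimal class. The factor $1/g_d^2$ is exactly the maximum in the theorem. Appendix A gives the complete proof. □

**Remark 5.2 (Scope).** The sums are finite when the gaps are positive, as the original proof takes them to be. They are also finite throughout the offloading regime $\gamma<\delta_1\delta_{-1}/(\delta_1+\delta_{-1})$, because there $\Delta_\phi=0$ forces $\beta_\phi,\kappa_\phi<0$. The proof does not use monotonicity of $f$.

## 6. Conclusions

We proved the regret bound of Agarwal et al. (2026) by comparing the margin of each class with the algorithm's estimate of it. A fixed tolerance in the concentration step handles the random sample counts for every $\alpha>1/2$, and it affects only the additive constant.

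## A. Detailed Proofs for Regret Analysis

We use the inequality of Hoeffding (1963): if $\bar X_n$ is the average of a fixed number $n$ of i.i.d. variables in $[0,1]$ with mean $\mu$, then $\mathbb P\{|\bar X_n-\mu|\ge x\}\le2e^{-2nx^2}$ for $x>0$.

### A.1. Good Rounds

The algorithm observes $N+1$ *streams*: the labels at each level, and the costs. If a stream ends, pad it with fresh independent draws from its distribution.

Each stream $X_1,X_2,\dots$ is i.i.d., by the following optional skipping argument (Doob, 1936). The event that round $t$ supplies $X_k$ is determined by $\mathcal F_t$, and on that event so are $X_1,\dots,X_{k-1}$. Given this event and these values, $X_k$ therefore has the stream's distribution. The same holds by construction when $X_k$ is padding.

Fix $\varepsilon>0$. Call round $t$ *good* if every stream, with mean $\mu$ and running averages $\bar X_n$, satisfies
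$$|\bar X_n-\mu|\le\max\left\{\varepsilon,\sqrt{\frac{\alpha\log t}{n}}\right\}\qquad\text{for all } n\ge1.\tag{6}$$
Otherwise call it *bad*. Since (6) covers all $n$, it applies to the algorithm's random sample counts.

**Lemma A.1 (Few Bad Rounds).** *Let $\alpha>1/2$, and choose $\lambda$ with $1/(2\alpha)<\lambda<1$. The expected number of bad rounds is at most*
$$B:=\frac{N+1}{(1-\lambda)\varepsilon^2}\sum_{t\ge1}t^{-2\alpha\lambda}<\infty.$$

*Proof.* For one stream and fixed $n$ and $t$, the inequality in (6) fails with probability at most
$$2\exp\left(-2\max\{n\varepsilon^2,\alpha\log t\}\right)\le 2\,t^{-2\alpha\lambda}\,e^{-2(1-\lambda)\varepsilon^2n},$$
by Hoeffding's inequality and because a maximum is at least a weighted average. Sum over the streams, $t$, and $n$, using $\sum_{n\ge1}e^{-an}\le1/a$ for $a>0$. □

### A.2. Proof of Theorem 5.1 ($O(\log T)$ Regret)

We may assume that the sums in the theorem are finite. Choose $\varepsilon>0$ so that each of the finitely many nonzero margins satisfies $|g_d(\phi)|>2\varepsilon$.

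At most $N$ rounds have $O_{\phi(t)}=0$. These rounds and the bad rounds contribute at most $C:=M(N+B)$ to (1). Consider any other round $t\le T$, and put $\phi=\phi(t)$ and $r=\sqrt{\alpha\log t/O_\phi}$.

**Comparing the margins.** Let $u=U_d-q_d$ and $v=\gamma-\mathrm{LCB}_\gamma$. By (6), each of these is a confidence radius $s$ plus an error of absolute value at most $\max\{\varepsilon,s\}$. In both cases $s\le r$, since $O_\gamma\ge O_\phi$. Hence $u$ and $v$ lie in the interval $[-\varepsilon,\,2\max\{\varepsilon,r\}]$.

The entries of (2) minus the corresponding entries of (4) are $u$ and the weighted average $(c_du+v)/(1+c_d)$. Both lie in that interval, so taking minima gives
$$g_d-2\max\{\varepsilon,r\}\ \le\ \hat g_d\ \le\ g_d+\varepsilon.\tag{7}$$

**Acceptances.** If the algorithm accepts $d$, then (5) and (7) give $g_d\ge-\varepsilon$. The choice of $\varepsilon$ forces $g_d\ge0$, so $\rho_t=0$ by (3).

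**Offloads.** Suppose the algorithm offloads and $\rho_t>0$. Then accepting some class $d$ is optimal, and $\rho_t=\gamma-c_dq_d>0$. Thus $\phi\in\Phi_d$, and finiteness of its summand gives $\Delta_\phi>0$. Both entries of (2) are therefore nonzero, so $g_d>0$ by (3). Now (5) and (7) give
$$2\varepsilon<g_d\le2\max\{\varepsilon,r\}.$$
Hence $g_d\le2r$, that is, $1\le O_\phi\le4\alpha\log T/g_d^2$. Each offload at $\phi$ increases $O_\phi$ by one, so at most $4\alpha\log T/g_d^2$ rounds of this kind occur at $\phi$.

Summing over levels,
$$R_T\le C+4\alpha\log T\sum_{d\in\{0,1\}}\ \sum_{\phi:\,g_d(\phi)>0}\frac{\gamma-c_dq_d(\phi)}{g_d(\phi)^2}.$$
When $g_d(\phi)>0$, we have $\phi\in\Phi_d$ and, by (2),
$$\frac1{g_d^{2}}=\max\left\{\frac1{\Delta_\phi^{2}},\ \frac{(1+c_d)^2}{(\gamma-c_dq_d)^{2}}\right\}.$$
Each term above is therefore the corresponding summand in Theorem 5.1, and the remaining summands there are nonnegative. □
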